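# Iteration bounds for following the central path in stochastic linear quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stochastic linear quadratic problem with non-negative controls, bounded coefficients and a uniformly positive definite control weight. We count the Newton steps that a feasible primal-dual barrier method, started on the central path, needs to reduce the duality gap by a factor $\varepsilon$. With additive noise, $O(\log(2/\varepsilon))$ steps suffice, in continuous time and uniformly over binomial scenario trees. With state dependent noise and $N$ time steps, this bound is multiplied by an explicit factor $e^{O(\sqrt N)}$. A scalar example attains that factor up to a constant, and in continuous time it cannot be solved to a certain fixed accuracy in finitely many steps. With control in the diffusion and $S$ scenarios, the factor is $S^{1/2-\delta_0}$, where $\delta_0>0$ depends on the bounds on the data. For every $\delta>0$, some family of tree problems with two-dimensional noise and uniformly bounded data requires $S^{1/2-\delta}$ steps. The lower bounds hold for all feasible polygonal trajectories whose complementarity products stay below a given constant.

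**Key-words:** Stochastic control, logarithmic barrier, central path, Newton's method, scenario trees, complexity.

## 1 Introduction

The analysis of an interior point method has two parts. One estimates the distance from the central path to the solution, and one counts the Newton steps needed to follow the path. We are concerned with the second part, for the stochastic linear quadratic (LQ) problem of minimizing

$$J_0(u):=\tfrac12\mathbb E\Big(\int_0^T\big[u^\top Ru+(y-\bar y)^\top C(y-\bar y)\big]dt+y(T)^\top My(T)\Big)\tag{1}$$

over adapted controls $u$ with values in $\mathbb R^m_+$, where $y(0)=x_0\in\mathbb R^n$ and

$$dy=(A_0y+B_0u+D_0)\,dt+\sum_{i=1}^d(A_iy+B_iu+D_i)\,dW^i.\tag{2}$$

For deterministic control, both parts were studied in function space by Weiser [16]. Bonnans and Silva [4] extended the first part to (1)–(2): the solution $u_\varepsilon$ of the logarithmic barrier problem is $\varepsilon mT$-optimal. They observe that their argument does not give the uniform positivity of $u_\varepsilon$ which holds in the deterministic case. Their estimate does not involve the size of the probability space, and it is natural to ask whether the number of Newton steps has the same property.

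On a tree with $N$ time steps and $S$ equally likely scenarios, the usual short-step analysis [8, 17] gives $O(\sqrt{NS}\log(2/\varepsilon))$ steps. Barrier methods for multistage stochastic programs are analysed in [5, 18], with bounds that grow with the tree. For two stages, Mehrotra and Özevin [9] obtain a first-stage iteration bound independent of $S$ under an additional probabilistic assumption. Vladu [15] lowers the exponent $1/2$ to $1/3$ for quadratic programs given by an M-matrix.

Lower bounds are known for specially constructed linear programs, with exponent $1/3$ in [14] and exponents close to $1/2$ in [7, 12]. The device of bounding iterations by counting segments is that of [1, 2]. These examples are not uniformly strongly convex, and they do not indicate what happens for (1)–(2).

In this work we show that the answer depends on how the noise enters (2). We assume bounded coefficients and a uniformly positive definite $R$, and we consider feasible methods started at $u_1$.

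1. If the noise is additive, $O(\log(2/\varepsilon))$ steps suffice, in continuous time and on every binomial tree. Neither uniform positivity nor strict complementarity is needed.
2. If the diffusion depends on the state but not on the control, the bound on a tree is $O(e^\Sigma\log(2/\varepsilon))$, with an explicit $\Sigma=O(\sqrt N)$. The discretizations of one scalar problem attain the factor $e^\Sigma$ up to a constant. For that problem in continuous time, path following fails altogether.
3. In general the bound on a tree is $O(S^{1/2-\delta_0}\log(2/\varepsilon))$. For every $\delta>0$ there are tree problems with $n=1$, $m=d=2$ and data bounded independently of $N$ which require $S^{1/2-\delta}$ steps to reach a fixed accuracy.

The lower bounds concern trajectories with bounded complementarity products. We show that long-step Newton methods have this property, although they do not impose it.

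Section 2 states the problem and defines the methods. Section 3 proves the upper bounds and then the lower bounds.

## 2 Problem Statement and Newton Steps

Products, quotients and inequalities between vectors are componentwise, and scalars are identified with constant vectors. The scalar product is written $x\cdot x'$, and $x^\pm:=\max(\pm x,0)$. We treat two models together.

In the *Brownian model*, $W$ is a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$, and we set $\tau:=0$.

In the *tree model*, $\tau:=T/N$, and $\xi(0),\xi(\tau),\dots,\xi(T-\tau)$ are independent and uniform on $\{-1,1\}^d$. There are $S:=2^{dN}$ scenarios. The $\sigma$-field $\mathcal F_t$ is generated by the $\xi(s)$ with $s<t$, and its atoms are called nodes. Processes are defined at grid times, and $\int_s^t$ stands for $\tau\sum_{s\le r<t}$. Equation (2) means the Euler scheme with increments $\sqrt\tau\,\xi(t)$.

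We write $\mathbb E_t:=\mathbb E(\cdot|\mathcal F_t)$. The space $\mathcal U$ of square integrable progressively measurable controls has scalar product $\langle u,v\rangle:=\mathbb E\int_0^Tu\cdot v\,dt$ and norm $\|\cdot\|_2$. The norm $\|\cdot\|_\infty$ is the essential supremum over times, scenarios and components. For some $\kappa\ge1$ we assume:

**(H1)** The processes $A_i,B_i,D_i$ ($0\le i\le d$) are progressively measurable and bounded by $\kappa$.

**(H2)** The processes $R,C,\bar y$ are progressively measurable, $\bar y$ is square integrable, and $M$ is $\mathcal F_T$-measurable. The matrices $R,C,M$ are symmetric, with $\kappa^{-1}I\le R\le\kappa I$ and $0\le C,M\le\kappa I$.

The letter $c$ denotes positive constants depending only on $\kappa,T,n,m,d$. In particular they do not depend on $N$.

### 2.1 The initial problem

The gradient of $J_0$ is $\lambda(u)=Qu+\lambda(0)$, where

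$$\langle Qv,v'\rangle=\mathbb E\Big(\int_0^T\big[v^\top Rv'+z_v^\top Cz_{v'}\big]dt+z_v(T)^\top Mz_{v'}(T)\Big)\tag{3}$$

and $z_v$ solves (2) with control $v$, $x_0=0$ and $D_i=0$. The usual mean square estimate for $z_v$ gives $h\in(0,1]$, depending only on $\kappa,T,n,m,d$, such that $\kappa^{-1}I\le Q\le h^{-1}I$.

We call $u$ *feasible* if $u\ge0$ and $\lambda(u)\ge0$, and *strictly feasible* if both inequalities are strict almost everywhere. The solution $u_0$ is the only feasible point with $u_0\lambda(u_0)=0$. The normalized duality gap is $\mu(u):=\langle u,\lambda(u)\rangle/(mT)$. The next lemma is the duality estimate of [4], written for arbitrary feasible points.

**Lemma 1.** *If $u$ is feasible, then $J_0(u)-J_0(u_0)$ and $\langle Q(u-u_0),u-u_0\rangle$ are both at most $\langle u,\lambda(u)\rangle$.*

*Proof.* By convexity, $J_0(u)-J_0(u_0)\le\langle\lambda(u),u-u_0\rangle\le\langle\lambda(u),u\rangle$. For the second bound, integrate the pointwise inequality $(\lambda(u)-\lambda(u_0))(u-u_0)\le u\lambda(u)$. ∎

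### 2.2 The penalized problem and path following

For $\varepsilon>0$, let $u_\varepsilon$ minimize $J_0(u)-\varepsilon\,\mathbb E\int_0^T\sum_i\log u^i\,dt$. It is strictly feasible and satisfies $u_\varepsilon\lambda(u_\varepsilon)=\varepsilon$. In the Brownian model this is the optimality condition of [4, Section 2.2], and on a tree it is elementary. Thus $\mu(u_\varepsilon)=\varepsilon$.

Let $u$ be strictly feasible and $\lambda:=\lambda(u)$. The *Newton direction with target* $\varepsilon'\ge0$ is the solution $v$ of

$$\lambda v+u\,Qv=\varepsilon'-u\lambda.\tag{4}$$

Set $\theta:=u/(u+h\lambda)$ and $f:=h(\varepsilon'-u\lambda)/(u+h\lambda)$. Then (4) reads

$$(1-\theta)v+\theta\,hQv=f,\qquad\text{that is,}\qquad v=\theta(I-hQ)v+f.\tag{5}$$

Operators of this form are familiar from error bounds for complementarity problems [6]. Since $\|I-hQ\|\le1-h/\kappa$, equation (5) has a unique solution in $\mathcal U$ for every $f\in\mathcal U$ and every progressively measurable $\theta$ with values in $[0,1]^m$.

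Let $\gamma\in(0,1]$. A *$\gamma$-path-following method* starts at $u_1$ and repeatedly replaces a strictly feasible $u$ by a feasible $u+sv$. Here $s\in[0,1]$, and $v$ is a Newton direction whose target satisfies

$$\varepsilon'\le1,\qquad u\lambda(u)\ge\gamma\varepsilon'.$$

This covers the standard feasible short-step, predictor-corrector and long-step schemes [17], as long as their targets do not exceed the initial value.

For $\Gamma\ge1$, let $\mathcal C_\Gamma$ be the set of feasible $u$ with $u\lambda(u)\le\Gamma$. Let $\operatorname{seg}(\varepsilon,\Gamma)\in\mathbb N\cup\{\infty\}$ be the least number of segments of a polygonal line in $\mathcal C_\Gamma$ which joins $u_1$ to a point with $\mu\le\varepsilon$.

**Lemma 2.** *A $\gamma$-path-following method needs at least $\operatorname{seg}(\varepsilon,1/\gamma)$ steps to reach $\mu\le\varepsilon$.*

*Proof.* We show that a step from $u\in\mathcal C_{1/\gamma}$ stays in this set. Put $\pi:=u\lambda$. The feasible set is convex, so along the step the factors $1+sv/u$ and $1+sQv/\lambda$ are non-negative. By (4), their arithmetic mean is $1+\frac s2(\varepsilon'/\pi-1)$.

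Where $\pi\ge\varepsilon'$, this mean is at most $1$, so the new product is at most $\pi$. Elsewhere the mean is at most $\varepsilon'/\pi$, so the new product is at most $\varepsilon'^2/\pi\le1/\gamma$. ∎

## 3 Main Results

### 3.1 Upper bounds

We begin with the classical short-step argument, in a norm that we are free to choose. Let $\|\cdot\|_X$ be a norm on bounded controls which is monotone in the absolute values of the components, and suppose that

$$\|1\|_X\le1,\qquad\|v\|_\infty\le\varpi\|v\|_X.$$

Note that $\varpi\ge1$.

**Lemma 3.** *Let $\chi\ge1$. Suppose that, for every $\theta$ and every bounded $f$, the solution of (5) satisfies $\max(\|v\|_X,\|Qv\|_X)\le\chi\|f\|_X$. Set $\beta:=1/(4\varpi\chi^2)$. Then full Newton steps from $u_1$ with targets $\varepsilon_j:=(1-\beta)^j$, $j\ge1$, form a $\frac12$-path-following method. It reaches $\mu\le\varepsilon$ within $\lceil\beta^{-1}\log(2/\varepsilon)\rceil$ steps.*

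*Proof.* We prove by induction that the $j$th iterate is strictly feasible and satisfies

$$\|u\lambda-\varepsilon_j\|_X\le\beta\varepsilon_j.$$

This holds for $j=0$. At rank $j$ it gives $\frac34\varepsilon_j\le u\lambda\le\frac54\varepsilon_j$, and hence $u+h\lambda\ge\sqrt{3h\varepsilon_j}$. It also gives $\|\varepsilon_{j+1}-u\lambda\|_X\le2\beta\varepsilon_j$. Therefore $\|f\|_X^2\le\frac43\beta^2\varepsilon_j$, and

$$\|v\,Qv\|_X\le\varpi\chi^2\|f\|_X^2\le\tfrac13\beta\varepsilon_j\le\beta\varepsilon_{j+1},\qquad\|v\,Qv\|_\infty\le\tfrac1{12}\varepsilon_j.$$

For $s\in[0,1]$ we obtain

$$(u+sv)(\lambda+sQv)=(1-s)u\lambda+s\varepsilon_{j+1}+s^2v\,Qv\ge\tfrac23\varepsilon_j.$$

Neither factor can vanish, so both remain positive. Taking $s=1$ completes the induction. Finally, the $j$th iterate has $\mu\le\frac54e^{-\beta j}$. ∎

In the tree model define

$$\Sigma(t):=\sqrt\tau\sum_{s<t}\max_\Omega\Big|\sum_{i=1}^d\xi^i(s)A_i(s)\Big|,\qquad\Sigma:=\Sigma(T)\le d\kappa\sqrt{TN},$$

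where $|\cdot|$ is the operator norm.

**Lemma 4.** *Assume $B_1=\dots=B_d=0$. In the Brownian model assume also $A_1=\dots=A_d=0$, and set $\Sigma:=0$. There is an adapted scalar process $w$, with $1\le w\le ce^\Sigma$, such that for every $\theta$ the solution of (5) satisfies*

$$|f|\le w\quad\Longrightarrow\quad|v|+|Qv|\le cw.$$

*Proof.* Let $\Phi(t,s)$ be the fundamental matrix of the homogeneous state equation. On the tree it is the product of the matrices $I+\tau A_0+\sqrt\tau\sum_i\xi^iA_i$ over the grid times in $[s,t)$. We have $\mathbb E_s|\Phi(t,s)|^2\le c$, and $z:=z_v$ satisfies

$$z(t)=\Phi(t,s)z(s)+\int_s^t\Phi(t,r+\tau)B_0(r)v(r)\,dr.\tag{6}$$

Introduce the adjoint state

$$p(t):=\mathbb E_t\Big[\Phi(T,t)^\top Mz(T)+\int_t^T\Phi(s,t)^\top C(s)z(s)\,ds\Big],\qquad\hat p(t):=\mathbb E_t\,p(t+\tau).$$

By (3) and (6), $Qv=Rv+B_0^\top\hat p$ and

$$\mathbb E_t\Big[\int_t^T(v^\top Rv+z^\top Cz)\,ds+z(T)^\top Mz(T)\Big]=p(t)\cdot z(t)+\mathbb E_t\int_t^Tv\cdot Qv\,ds.\tag{7}$$

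*Step 1: a feedback estimate.* Set

$$\mathcal E(t)^2:=\mathbb E_t\int_t^T|v|^2ds,\qquad\phi(t)^2:=|f(t)|^2+\mathbb E_t\int_t^T|f|^2ds.$$

Equation (6) and the conditional Cauchy–Schwarz inequality give

$$\mathbb E_t\big(|z(s)|^2+|p(s)|^2\big)\le c\big(|z(t)|^2+\mathcal E(t)^2\big),\qquad s\ge t.\tag{8}$$

By (5), $(v-f)(hQv-f)=-\theta(1-\theta)(v-hQv)^2\le0$. Hence

$$v\cdot Qv\le c|f|(|v|+|Qv|).\tag{9}$$

Inserting (8) and (9) in (7), we get

$$\mathcal E(t)^2\le c\big(|z(t)|+\mathcal E(t)\big)\big(|z(t)|+\phi(t)\big),$$

so $\mathcal E\le c(|z|+\phi)$. By (8) again, $|\hat p|\le c(|z|+\phi)$. On the other hand, (9) and $Qv=Rv+B_0^\top\hat p$ imply $|v|\le c(|\hat p|+|f|)$. We have proved that, almost everywhere,

$$|v|+|Qv|\le c_1(|z|+\phi),\tag{10}$$

where $c_1$ depends only on $\kappa,T,n,m,d$.

In the Brownian model $\Phi$ is bounded. Take $w:=1$. Then (6), (10) and Gronwall's lemma give $|z|\le c$, which proves the result.

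*Step 2: the weight on a tree.* Define recursively

$$w(t):=1+2\kappa c_1\int_0^t|\Phi(t,r+\tau)|\,w(r)\,dr.$$

Since $|\Phi(t,s)|\le ce^{\Sigma(t)-\Sigma(s)}$, the discrete Gronwall lemma gives $w(t)\le ce^{\Sigma(t)}$. For $t\ge s$,

$$w(t)\le1+|\Phi(t,s)|w(s)+2\kappa c_1\int_s^t|\Phi(t,r+\tau)|\,w(r)\,dr.$$

Take conditional $L^2$ norms given $\mathcal F_s$, using $\mathbb E_{r+\tau}|\Phi(t,r+\tau)|^2\le c$. Gronwall's lemma then yields $\mathbb E_sw(t)^2\le cw(s)^2$. Thus $|f|\le w$ implies $\phi\le c_2w$, with $c_2$ depending only on $\kappa,T,n,m,d$.

If $|z(r)|\le c_2w(r)$ for all $r<t$, then (6) and (10) give $|z(t)|\le c_2(w(t)-1)$. By induction $|z|\le c_2w$, and (10) concludes the proof. ∎

When the control enters the diffusion, we adapt the interpolation argument of Meyers [10]. Set $\|v\|_{[q]}:=\big\|(\int_0^T|v|^2dt)^{1/2}\big\|_{L^q(\Omega)}$.

**Lemma 5.** *In the tree model there is $q>2$, depending only on $\kappa,T,n,m,d$, such that for every $\theta$ the solution of (5) satisfies $\|v\|_{[q]}+\|Qv\|_{[q]}\le c\|f\|_{[q]}$.*

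*Proof.* For $q\in\{4/3,4\}$, Burkholder's inequality, applied on successive short time intervals, gives the standard estimate $\|\max_t|z_v(t)|\|_{L^q}\le c\|v\|_{[q]}$. Hence (3) yields

$$|\langle Qv,v'\rangle|\le c\|v\|_{[4]}\|v'\|_{[4/3]}\qquad(v,v'\in\mathcal U).$$

For a process $g$ that need not be adapted, let $(\Pi g)(t):=\mathbb E_tg(t)$. Stein's inequality [13] states that $\|\Pi g\|_{[q]}\le c_q\|g\|_{[q]}$ for $1<q<\infty$, with $c_q$ independent of the filtration. Consider $\mathcal T:=(I-hQ)\Pi$, acting on all processes. We have $\langle\mathcal Tg,g'\rangle=\langle(I-hQ)\Pi g,\Pi g'\rangle$. By duality, $\mathcal T$ has norm at most $c$ for $\|\cdot\|_{[4]}$. Its norm for $\|\cdot\|_{[2]}$ is at most $1-h/\kappa$.

Complexify, and apply the Riesz–Thorin theorem for Hilbert space valued functions. For some $q>2$, depending only on these two bounds, the norm of $\mathcal T$ for $\|\cdot\|_{[q]}$ is at most $1-h/(2\kappa)$. The result follows from $v=\theta\mathcal Tv+f$ and $hQv=v-\mathcal Tv$. ∎

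**Theorem 6.** *Assume (H1) and (H2), and let $\varepsilon\in(0,1)$. For a suitable $\beta$, the short-step method of Lemma 3 reaches $\mu\le\varepsilon$ in at most*

*(i) $c\log(2/\varepsilon)$ steps, in both models, if $A_i=B_i=0$ for all $i\ge1$;*

*(ii) $c\,e^\Sigma\log(2/\varepsilon)$ steps, in the tree model, if $B_i=0$ for all $i\ge1$;*

*(iii) $c\,S^{1/2-\delta_0}\log(2/\varepsilon)$ steps, in the tree model, in general. Here $\delta_0>0$ depends only on $\kappa,T,n,m,d$.*

*Proof.* For (i) and (ii), take $\|v\|_X:=\|v/w\|_\infty$. Lemma 4 gives $\chi\le c$ and $\varpi\le ce^\Sigma$, and $\Sigma=0$ in case (i).

For (iii), take $\|v\|_X:=(mT)^{-1/2}\|v\|_{[q]}$. Lemma 5 gives $\chi\le c$, and we may take $\varpi=\sqrt{mN}\,S^{1/q}$. Since $N\le\log_2S$, the claim holds with $\delta_0:=\frac12(\frac12-\frac1q)$. ∎

### 3.2 Lower bounds

Both constructions begin with a time interval on which the barrier displaces the state by a definite amount.

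**Lemma 7.** *Assume (H1), (H2), $n=1$, $C=0$ and $|x_0|\le1$. Suppose that the state equation on $[0,t_1)$ is $dy=u^1dt$, and let $x(u)$ be the state at time $t_1$. There is $c_*\in(0,1]$, depending only on $\kappa,T,m,d$ and a positive lower bound for $t_1$, with the following property.*

*Let $x_*\in\mathbb R$ and $\rho>0$ satisfy $x(u_0)\le x_*-\rho$ almost surely. If $u$ is feasible and $\mu(u)<\rho^2/(2\kappa mT^2)$, then*

$$\mathbb P\big(x(u_1)\ge x_0+c_*\ \text{ and }\ x(u)\le x_*\big)>0.$$

*Proof.* We have $\|\lambda(0)\|_2\le c$ and $\|u_0\|_2\le\kappa\|\lambda(0)\|_2$. Lemma 1 then gives $\|\lambda(u_1)\|_2\le c$. Since $u_1\lambda(u_1)=1$, the Cauchy–Schwarz inequality yields

$$\big(x(u_1)-x_0\big)\int_0^{t_1}\lambda^1(u_1)\,dt\ge t_1^2.$$

Hence $\mathbb E[(x(u_1)-x_0)^{-1}]\le ct_1^{-3/2}$. By Markov's inequality, $\mathbb P(x(u_1)\ge x_0+c_*)\ge\frac12$ for a suitable $c_*$.

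Lemma 1 also gives $\mathbb E|x(u)-x(u_0)|^2\le\kappa mT^2\mu(u)<\rho^2/2$. Thus $\mathbb P(x(u)\le x_*)>\frac12$. ∎

**State dependent noise.** Fix $\sigma>0$. Take $n=m=d=1$, $T=4$, $x_0=0$, $R=M=1$, $C=0$ and

$$dy=\begin{cases}u\,dt,&t\in[0,1)\cup[3,4],\\ e^{-1/(t-1)^2}\,dW,&t\in[1,2),\\ \sigma y\,dW,&t\in[2,3),\end{cases}\tag{11}$$

where the exponential is $0$ at $t=1$. In the tree model we take $N=4\nu$ with $\nu>\sigma^2$. Then $\tau=1/\nu$ and $\Sigma=\sigma\sqrt\nu$.

**Theorem 8.** *For problem (11) there are positive constants $\varepsilon_*,c',\nu_*$, depending only on $\sigma$, such that the following holds for all $\varepsilon\in(0,\varepsilon_*]$ and $\Gamma\ge1$.*

*(i) In the Brownian model, $\operatorname{seg}(\varepsilon,\Gamma)=\infty$.*

*(ii) In the tree model with $\nu\ge\nu_*$, $\operatorname{seg}(\varepsilon,\Gamma)\ge c'\,\Gamma^{-1/2}e^\Sigma$.*

*Proof.* Let $x:=y(1)$. The state at time $3$ is $Y=G(x+Z)$, where $Z$ is the increment over $[1,2)$ and $G>0$ is the growth factor over $[2,3)$. The variables $Z$ and $G$ do not depend on the control. They are independent of each other and of $\mathcal F_1$. The gradient is

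$$\lambda(u)=u+\mathbb E_t[Gy(4)]\ \text{ on }[0,1),\qquad\lambda(u)=u\ \text{ on }[1,3),\qquad\lambda(u)=u+\mathbb E_ty(4)\ \text{ on }[3,4).$$

*Step 1: the state $x$ must move.* Consider the control equal to $0$ before time $3$ and to $GZ^-/2$ afterwards. On the three intervals above, its gradient equals $\frac12\mathbb E[G^2]\,\mathbb E[Z^-]$, $0$ and $GZ^+$. This control is therefore $u_0$, and $x(u_0)=0$.

Apply Lemma 7 with $x_*=\rho=c_*/2$. For small $\varepsilon_*$, along any polygonal line counted by $\operatorname{seg}(\varepsilon,\Gamma)$, the value of $x$ goes across $I:=[c_*/2,c_*]$ with positive probability.

*Step 2: one segment.* Let $u\in\mathcal C_\Gamma$. On $[3,4)$ put $u^*:=Y^-/2$ and $\lambda^*:=Y^+$. Then $u^*\lambda^*=0$, so $(\lambda-\lambda^*)(u-u^*)\le\Gamma$. Moreover,

$$\lambda-\lambda^*=u-u^*+\mathbb E_t\int_3^4(u-u^*)\,ds.$$

It follows that $\mathbb E_3\int_3^4|u-u^*|^2dt\le\Gamma$, and therefore

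$$\Big|\mathbb E_3\int_3^4u\,dt-\tfrac12Y^-\Big|\le\sqrt\Gamma.\tag{12}$$

Take a segment in $\mathcal C_\Gamma$, with endpoint values $x',x''$ and $Y',Y''$. Both $Y$ and the integral in (12) are affine along it. Applying (12) at the endpoints and at the midpoint gives

$$\tfrac12\big((Y')^-+(Y'')^-\big)-\tfrac12(Y'+Y'')^-\le4\sqrt\Gamma.$$

If $Y'Y''\le0$, the left side equals $\frac12\min(|Y'|,|Y''|)$. Thus, almost surely,

$$G\min(|x'+Z|,|x''+Z|)\le8\sqrt\Gamma\quad\text{whenever $-Z$ lies between $x'$ and $x''$.}\tag{13}$$

In the Brownian model, $(Z,G)$ has a positive density on $\mathbb R\times(0,\infty)$ and is independent of $(x',x'')$. So (13) forces $x'=x''$ almost surely. In view of Step 1, this proves (i).

*Step 3: the tree.* Here $Z=\sum_{j=1}^{\nu-1}\pm\alpha_j$, with $\alpha_j:=\nu^{-1/2}e^{-\nu^2/j^2}$. Let $j_0:=\lceil2\nu^{2/3}\rceil$. For $j\ge j_0$ we have $\alpha_{j+1}/\alpha_j\le e^{2\nu^2/j^3}\le2$. By induction,

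$$\alpha_{j+1}\le\alpha_{j_0}+s_j,\qquad\text{where }s_j:=\alpha_{j_0}+\dots+\alpha_j.$$

A second induction shows that every point of $[-s_j-\alpha_{j_0},s_j+\alpha_{j_0}]$ lies within $\alpha_{j_0}$ of a sum $\pm\alpha_{j_0}\pm\dots\pm\alpha_j$.

For large $\nu$ we have $\alpha_{j_0}\le e^{-\nu^{2/3}/9}$, $\sum_{j<j_0}\alpha_j\le1$ and $s_{\nu-1}\ge2$. Hence every point of $I$ is within $\alpha_{j_0}$ of a value of $-Z$. The largest value of $G$ is $(1+\sigma/\sqrt\nu)^\nu\ge e^{\Sigma-\sigma^2/2}$.

Fix a node at time $1$ at which $x$ goes across $I$. Suppose that one segment covers a subinterval of $I$ of length $\Delta>2\alpha_{j_0}$. Choose a continuation of the node for which $G$ is maximal and $-Z$ is within $\alpha_{j_0}$ of the midpoint of that subinterval. Then (13) gives

$$\Delta\le2\alpha_{j_0}+16\sqrt\Gamma\,e^{\sigma^2/2-\Sigma}.$$

For large $\nu$ we have $2\alpha_{j_0}\le e^{-\Sigma}$. Since $I$ has length $c_*/2$, (ii) follows. ∎

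**Remark.** Fix $\varepsilon\le\varepsilon_*$ and $\gamma\le\frac12$. By Lemma 2 and Theorems 6 and 8, the best $\gamma$-path-following method for (11) takes a number of steps of exact order $e^{\sigma\sqrt N/2}$. In continuous time no such method reaches this accuracy, although the error estimates of [4] hold.

**Control dependent noise.** We now build a problem whose optimal feedback, along one branch, is a tent map of slope close to $2$. The idea of making a chaotic map optimal comes from economic dynamics [3, 11]. Mitra and Sorger [11] found $1/4$ to be the critical discount factor for the tent map. Here that factor is the probability of one of the four children of a node.

**Lemma 9.** *Let $a\in(1,2)$ and $g:=(a-1,a+1)$. There exist $K\ge1$, $k\in\mathbb R^2$ and a positive definite matrix $R=\operatorname{diag}(r_+,r_-)$ with the following property. For every $\zeta\in\mathbb R$, the function*

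$$\Psi(\zeta,v):=\tfrac12v^\top Rv+\tfrac18\Big[(\zeta+g\cdot v)^2+K(\zeta-k\cdot v)^2+K^{-1}(\zeta+k\cdot v)^2\Big]$$

*attains its minimum over $v\in\mathbb R^2_+$ only at $v=(\zeta^+,\zeta^-)$. At that point $\Psi=\zeta^2/2$ and $\zeta+g\cdot v=a|\zeta|$.*

*Proof.* For $K>1$, define $k=(k_+,-k_-)$ and $r_\pm$ by

$$K(1-k_\pm)+K^{-1}(1+k_\pm)=4\mp a,\qquad4r_\pm=4-a^2-K(1-k_\pm)^2-K^{-1}(1+k_\pm)^2.$$

As $K\to\infty$, we have $k_\pm\to1$, $K(1-k_\pm)\to4\mp a$ and $4r_\pm\to4-a^2>0$.

By homogeneity it suffices to treat $\zeta=\pm1$. At $(\zeta,v)=(1,(1,0))$ and at $(-1,(0,1))$, the definitions give $\zeta+g\cdot v=a$, $\Psi=\frac12$ and $\partial_\zeta\Psi=\zeta$. Euler's identity $\zeta\partial_\zeta\Psi+v\cdot\nabla_v\Psi=2\Psi$ shows that the derivative with respect to the nonzero component of $v$ vanishes. The derivatives with respect to the other component are, respectively,

$$\tfrac14\big[a(a+1)+k_-\big(K(1-k_+)-K^{-1}(1+k_+)\big)\big],\qquad\tfrac14\big[a(a-1)+k_+\big(K(1-k_-)-K^{-1}(1+k_-)\big)\big].$$

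Both tend to $(a^2+4)/4>0$. For large $K$, the optimality conditions of this strictly convex problem are therefore satisfied. ∎

**Theorem 10.** *Let $\delta\in(0,\frac12)$ and $\Gamma\ge1$. There exist $\kappa$, $\varepsilon_*>0$ and $N_*$, depending only on $\delta$ and $\Gamma$, with the following property. For every $N\ge N_*$ there is a tree problem satisfying (H1) and (H2), with $T=1$, $n=1$, $m=d=2$, $|x_0|\le1$, $C=0$ and $A_0=A_1=A_2=0$, such that*

$$\operatorname{seg}(\varepsilon_*,\Gamma)\ge S^{1/2-\delta}.$$

*Proof. Step 1: the data.* Choose an integer $L\ge2$ with $2^L-2\ge2^{(1-\delta)L}$, and set $a:=2-4^{-L-1}$. Take $g,k,K,R$ from Lemma 9, and use this $R$ at all times. Put

$$r:=\min(r_+,r_-),\qquad\Lambda:=8\cdot4^L\sqrt{3\Gamma/r},\qquad\ell:=\Lambda\sqrt\tau,\qquad t_1:=\lceil\delta N\rceil\tau.$$

All coefficients not specified below are zero.

Before time $t_1$, let $B_0:=(1,0)$. Call every node at time $t_1$ *live*, and call the child $\xi=(1,1)$ of a live node live as well. At live nodes with $t<T-\tau$, set

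$$B_1:=\tfrac12(g+k)^\top,\qquad B_2:=\tfrac12(g-k)^\top,\qquad D_1=D_2:=-\Lambda/2.$$

Use the variables $\eta:=y/\ell$, $\zeta:=\eta-1$ and $v:=u/\Lambda$. The table gives the value of $\eta$ at the children of such a node. It also defines a pair $(P,\bar\eta)$ for each node at time $T-\tau$, according to the child through which its path left the live nodes.

| child | value of $\eta$ | $(P,\bar\eta)$ |
|---|---|---|
| $(1,1)$ | $\zeta+g\cdot v$ | $(1,0)$ if the path is still live |
| $(-1,1)$ | $\eta-k\cdot v$ | $(K,\ 1-2/K)$ |
| $(1,-1)$ | $\eta+k\cdot v$ | $(1/K,\ 1-2K)$ |
| $(-1,-1)$ | $\eta-g\cdot v+1$ | $(0,0)$ |

After a path has left the live nodes, its state is constant until time $T-\tau$. In the last step, set $D_1:=-\Lambda\bar\eta$ and $M:=2P\,\mathbf 1_{\{\xi^1(T-\tau)=1\}}$. The expected terminal cost, given $\mathcal F_{T-\tau}$, is then $\frac12\ell^2P(\eta-\bar\eta)^2$.

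These data satisfy (H1) and (H2) with a constant $\kappa$ depending only on $\delta$ and $\Gamma$. Let $c_*$ be given by Lemma 7 for $t_1\ge\delta$, and put $x_0:=-c_*/2$.

*Step 2: the optimal feedback.* We claim that the optimal cost-to-go at a live node is $\frac12\ell^2\eta^2$ plus a constant depending only on time. This holds at time $T-\tau$. Suppose it holds at the live child of a given live node. The quantity to be minimized at that node, divided by $\ell^2$, is then, up to a constant,

$$\tfrac12v^\top Rv+\tfrac18\Big[(\zeta+g\cdot v)^2+K(\zeta-k\cdot v+2/K)^2+K^{-1}(\zeta+k\cdot v+2K)^2\Big]=\Psi(\zeta,v)+\zeta+\text{const}.$$

By Lemma 9, its minimum is $\frac12\zeta^2+\zeta=\frac12\eta^2-\frac12$, up to a constant. This proves the claim. It also shows that the optimal control sends $\eta$ to $a|\eta-1|$ at the live child.

Minimizing over the controls before $t_1$ now gives

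$$x(u_0)=\frac{x_0r_+}{r_++t_1}\le-\rho,\qquad\rho:=\frac{c_*r_+}{2(r_++1)}.$$

Take $\varepsilon_*<\rho^2/(4\kappa)$, and consider a polygonal line counted by $\operatorname{seg}(\varepsilon_*,\Gamma)$. For large $N$ we have $2\ell\le c_*/2$. By Lemma 7 with $x_*=0$, there is a node at time $t_1$ where $\eta\ge2$ at the start of the line and $\eta\le0$ at its end.

Let $\eta_j$ be the value of $\eta$ at the $j$th live descendant of this node. It is a continuous function along the line, and it is affine on each segment.

*Step 3: points of $\mathcal C_\Gamma$ follow the tent map.* Fix $u\in\mathcal C_\Gamma$ and a live node with $t<T-\tau$. Given the state there, the only controls that affect later states are those at this node and at its live descendants. The latter have conditional probabilities $4^{-i}$, $i\ge1$.

As a function of these controls, the conditional cost is a quadratic with modulus of convexity at least $r$. Its gradient is the restriction of $\lambda(u)$. Let $u^*$ be the optimal control at the node for the given state. Lemma 1, applied to this restricted problem, gives

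$$r\tau|u(t)-u^*|^2\le\sum_{i\ge0}4^{-i}\,2\tau\Gamma\le3\tau\Gamma.$$

Since $|g|\le4$, the choice of $\Lambda$ yields $\big|\eta_{j+1}-a|\eta_j-1|\big|\le\frac124^{-L}$. Set $F(\eta):=2|\eta-1|$. By the choice of $a$,

$$|\eta_{j+1}-F(\eta_j)|\le4^{-L}\qquad\text{whenever }\eta_j\in[-1,3].$$

The map $F$ sends $[0,2]$ into itself and is $2$-Lipschitz. If $\eta_j\in[0,2]$, induction gives $|\eta_{j+i}-F^i(\eta_j)|\le(2^i-1)4^{-L}$ for $i\le L$. In particular,

$$|\eta_{j+L}-F^L(\eta_j)|\le2^{-L}\qquad\text{whenever }\eta_j\in[0,2].\tag{14}$$

*Step 4: counting.* Let $I:=[2^{1-L},2-2^{1-L}]$. Say that a function *crosses* $I$ on an arc of the line if its range on that arc contains $I$.

At the $2^L-1$ points $i2^{1-L}$ of $I$, the map $F^L$ takes alternately the values $0$ and $2$. If $\eta_j$ crosses $I$ on an arc, it takes these points as values in monotone order. By (14), $\eta_{j+L}$ then crosses $I$ on $2^L-2$ subarcs with disjoint interiors.

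By Step 2, $\eta_0$ crosses $I$. Let $b:=\lfloor(N-1-\lceil\delta N\rceil)/L\rfloor$. Then $\eta_{bL}$ crosses $I$ on $(2^L-2)^b$ arcs with disjoint interiors, so its projection onto $I$ has total variation at least $(2^L-2)^b|I|$. Each segment contributes at most $|I|$ to this variation. For large $N$, the number of segments is therefore at least

$$(2^L-2)^b\ge2^{(1-\delta)((1-\delta)N-L-2)}\ge2^{(1-2\delta)N}=S^{1/2-\delta}.\qquad∎$$

**Remark.** In Theorem 10 the coefficients depend on $N$ and on the scenario, and only their bounds are uniform. Theorem 6(iii) shows that $\kappa$ must tend to infinity as $\delta\downarrow0$. We do not determine the optimal exponent for a given $\kappa$.

The lower bounds measure the cost of path following, and not that of solving the problem: the projected gradient method converges linearly at the rate $1-h/\kappa$ in all our examples. Some restriction on the trajectory is necessary, since the single segment $[u_1,u_0]$ is feasible. Infeasible methods and methods that move along curved arcs are not covered.
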